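# THE EXACT FORM OF KOLMOGOROV'S CONDITION FOR THE WEIGHTED EMPIRICAL PROCESS UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the functional law of the iterated logarithm for the weighted empirical process of strongly mixing random vectors with uniform marginals and a convergent normalized covariance. Kolmogorov's condition on the weights implies this law for all such sequences of mixing rate $\alpha$ if and only if $\sum_q 1/\log(1/\alpha(q))<\infty$. In particular, geometric mixing is not enough. The same series decides whether a bounded law and a sub-Gaussian inequality hold for arbitrary weights. For every rate $\alpha(q)=O(q^{-a})$, $a>1$, we find the necessary and sufficient condition on a nonincreasing envelope of the weights which must be added to Kolmogorov's.

## 1. SUMMARY

The weights in a weighted empirical process are usually regression constants, so a limit theorem should ask as little of them as possible. Vanderzanden (1980) proved a functional law of the iterated logarithm for i.i.d. uniform observations under Kolmogorov's condition alone. The results for mixing observations surveyed there mostly require equal weights or restrict them further.

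This paper determines what strong mixing really requires of the weights. Section 2 contains the two main results. Theorem 2.2.1 is an exact test linking an envelope of the weights to the mixing rate, for rates $O(q^{-a})$ with $a>1$. Theorem 2.2.2 identifies, among all rates, those under which the results for independent observations survive unchanged. Section 3 proves the exponential inequality behind sufficiency, and Section 4 constructs the sequences which give necessity. Results quoted from the literature are stated in Section 5.

## 2. A FUNCTIONAL LAW OF THE ITERATED LOGARITHM UNDER STRONG MIXING

### 2.1. Introduction

For random vectors $Y_1,Y_2,\dots$ in $R^d$ and real weights $c_1,c_2,\dots$, put $\sigma_N^2=\sum_{i\le N}c_i^2$ and

$$V_N(t)=\sum_{i\le N}c_i[I(Y_i\le t)-P(Y_i\le t)],\qquad X_N=\frac{V_N}{\sqrt{2\sigma_N^2\log\log\sigma_N^2}} .$$

*Kolmogorov's condition* is

$$\sigma_N\to\infty,\qquad \Big(\max_{i\le N}c_i^2\Big)\frac{\log\log\sigma_N^2}{\sigma_N^2}\to0. \tag{2.1.1}$$

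A *mixing rate* is a nonincreasing sequence $\alpha(q)\in[0,1/4]$, $q\ge1$. A finite or infinite sequence $(Y_i)$ *has rate* $\alpha$ if $|P(E\cap F)-P(E)P(F)|\le\alpha(q)$ whenever $E\in\sigma(Y_i,i\le j)$ and $F\in\sigma(Y_i,i\ge j+q)$. Stationarity is not assumed. Except in Theorem 2.2.2 we suppose

$$\alpha(q)\le Aq^{-a}\quad\text{for some } a>1. \tag{2.1.2}$$

We may take $a\le2$, and we write $\omega=1-1/a$.

For i.i.d. uniform variables the functional law is due to Finkelstein (1971) when $c_i=1$, and to Vanderzanden (1980) under (2.1.1). For independent observations Marcus and Zinn (1984) obtained a bounded law with arbitrary weights. Under strong mixing, Philipp (1977) treated stationary sequences with equal weights, and Dhompongsa (1984) did so under the rate $O(q^{-a})$, $a>d+2$. Rio (1995) found the sharp condition for unweighted stationary real sums. The condition $\alpha(q)\le\exp(-q(\log q)^{1+\varepsilon})$ was used by Bryc and Dembo (1996) for large deviations, and it implies convergence of the series in Theorem 2.2.2. We know of no earlier necessary and sufficient condition relating weights to a mixing rate in the law of the iterated logarithm, even for real sums.

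Call the pair $(c_i),(Y_i)$ *regular* if every coordinate of every $Y_i$ is Uniform $[0,1]$, $\sigma_N\to\infty$, and

$$\mathrm{Cov}(V_N(s),V_N(t))/\sigma_N^2\to\Gamma(s,t),\qquad s,t\in[0,1]^d,$$

for some function $\Gamma$. Let $B$ be the unit ball of the reproducing kernel Hilbert space of $\Gamma$. As in Kuelbs (1976), $X_N\twoheadrightarrow B$ means that, in the supremum norm, $\mathrm{dist}(X_N,B)\to0$ and $B$ is the set of limit points of $(X_N)$.

Let $D_n=\{i:2^n<\sigma_i^2\le2^{n+1}\}$ and $L=\log n$. An *envelope* is a positive nonincreasing sequence $\delta_n$ with $\delta_n\sqrt L\to0$. Weights with $\sigma_N\to\infty$ *obey* it if $|c_i|\le\delta_n2^{n/2}$ for $i\in D_n$ and all large $n$. Thus (2.1.1) holds exactly when the weights obey some envelope. With the convention $1/\infty=0$, define

$$g(q)=\log\frac1{\alpha(q)},\qquad G(x)=\sum_{q:\,g(q)\le x}\frac1{g(q)},\qquad \alpha^*(y)=\sup_{q\ge y}q\,\alpha(q).$$

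Let $Q(x)=\min\{q:g(q)>x\}$. Interchanging two summations gives

$$\sum_{0\le j<J}2^{-j}Q(\kappa2^j)\le2+2\kappa\,G(\kappa2^J),\qquad\kappa>0. \tag{2.1.3}$$

The following notation is used in Sections 2 and 3. Let $Z_1,\dots,Z_N$ be centered and have rate $\alpha$, with $\|Z_i\|\le1$ for some seminorm, and let $|c_i|\le\delta$. For intervals of integers put

$$S_I=\sum_{i\in I}c_iZ_i,\qquad v(I)=\sum_{i\in I}c_i^2,\qquad S^*(J)=\max_{I\subset J}\|S_I\|.$$

Given $w\ge\delta$ and a nonrandom family $\mathcal I$ of intervals, call $I$ *large* if $I\in\mathcal I$ and $\|S_I\|>w$. Let $\nu(J)$ be the greatest number of disjoint large intervals in $J$. The argument $[1,N]$ is omitted from $S,v,S^*,\nu$. Cutting $I$ each time the running sum exceeds $w$ in norm shows that

$$\|S_I\|\le w(2\nu(I)+1)\quad\text{if all subintervals of } I \text{ belong to }\mathcal I. \tag{2.1.4}$$

Finally, fix an integer $k\ge2+4/\omega$. Let $\pi_l$ round each coordinate down to a multiple of $2^{-kl}$, and put $\|x\|_m=\sup_t|x(t)-x(\pi_mt)|$. Unless stated otherwise, constants $C$ depend only on $\alpha$, $A$, $a$ and $d$.

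### 2.2. The law of the iterated logarithm

**Theorem 2.2.1.** Let $\alpha$ satisfy (2.1.2) and let $\delta_n$ be an envelope. Consider the conditions

$$\sum_n\frac1{\log n}\,\alpha^*\!\Big(\frac{\varepsilon\sqrt{\log n}}{\delta_n}\Big)<\infty\quad\text{for every }\varepsilon>0, \tag{2.2.1}$$

$$\delta_n\sqrt{\log n}\;G(\log n)\to0. \tag{2.2.2}$$

(i) If both hold, then $P(X_N\twoheadrightarrow B)=1$ for every $d$ and every regular pair which has rate $\alpha$ and obeys the envelope.

(ii) If either fails, there is such a pair, with $d=1$ and $\Gamma(s,t)=s\wedge t-st$, for which $\limsup\mathrm{dist}(X_N,B)>0$ almost surely.

For the usual rates the two conditions together reduce to the following. Here $n$ is of order $\log\sigma_N$.

| $4\alpha(q)$ | Necessary and sufficient condition on the envelope |
|---|---|
| $\exp(-q(\log q)^\gamma)$, $\gamma>1$ | none beyond $\delta_n=o((\log n)^{-1/2})$ |
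| $\exp(-cq)$ | $\delta_n=o((\log n)^{-1/2}(\log\log n)^{-1})$ |
| $\exp(-cq^\gamma)$, $0<\gamma<1$ | $\delta_n=o((\log n)^{1/2-1/\gamma})$ |
| $q^{-p}$, $p>1$ | $\sum\delta_n^{p-1}(\log n)^{-(p+1)/2}<\infty$ |

The case $\alpha\equiv0$ contains Vanderzanden's law. The test is exact for envelopes. We do not claim that it is necessary for each individual sequence of weights, and our counterexamples are not stationary.

**Theorem 2.2.2.** For an arbitrary mixing rate $\alpha$ the following are equivalent.

(a) $\sum_q1/\log(1/\alpha(q))<\infty$.

(b) $P(X_N\twoheadrightarrow B)=1$ for every regular pair of rate $\alpha$ satisfying (2.1.1).

(c) $\limsup\|X_N\|_\infty<\infty$ almost surely for every sequence of random vectors of rate $\alpha$ and all weights with $\sigma_N\to\infty$.

(d) For each $d$ there is a $C$ such that $P(\max_{M\le N}\|V_M\|_\infty>C\sigma_N\sqrt x)\le e^{-x}$ for all $N$, all $x\ge1$, all weights and all sequences in $R^d$ of rate $\alpha$.

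If (a) fails, some regular pair of rate $\alpha$ satisfies (2.1.1) and has $\limsup\|X_N\|_\infty=\infty$ almost surely.

Theorems 2.2.1(ii) and 2.2.2 are proved in Section 4. For the rest of this section we assume (2.1.2), (2.2.1) and (2.2.2), and that the weights obey the envelope. Theorem 2.2.1(i) rests on two lemmas.

**Lemma 2.2.1.** Let $Z_i$ be centered real variables of rate $\alpha$ with $|Z_i|\le1$. If $\mathrm{Var}(S_{[1,N]})/\sigma_N^2\to s^2$, $s\ge0$, then

$$\limsup S_{[1,N]}\big/\sqrt{2\sigma_N^2\log\log\sigma_N^2}=s\quad\text{a.s.}$$

**Lemma 2.2.2.** For a regular pair of rate $\alpha$ and all large $m$, $\limsup_N\|X_N\|_m\le C2^{-m}$ almost surely.

We deduce the theorem first, using Finkelstein's device of an extra coordinate. Fix a finite $T\subset[0,1]^d$ and adjoin independent random signs $\epsilon_i$. By Lemma 5.3 the pairs $(Y_i,\epsilon_i)$ have rate $\alpha$. Let $x_N$ consist of $X_N|_T$ and the equally normalized sum $\sum c_i\epsilon_i$, and put $\Sigma=\Gamma|_{T\times T}\oplus1$.

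Lemma 2.2.1, applied to a countable dense set of directions, shows that almost surely $\limsup\langle u,x_N\rangle=(u'\Sigma u)^{1/2}$ for all $u$. Hence $x_N$ is bounded and its limit points lie in the ellipsoid $\{\Sigma u:u'\Sigma u\le1\}$. If $u'\Sigma u=1$, then $\Sigma u$ is the only point of the ellipsoid at which $\langle u,\cdot\rangle=1$, so it is a limit point. Dropping the extra coordinate gives $X_N|_T\twoheadrightarrow B|_T$.

By Lemma 5.2, $|h(s)-h(t)|^2\le C\|s-t\|^\omega$ for $h\in B$. Thus $\sup_{h\in B}\|h\|_m\to0$. Also $B$ is closed in the supremum norm, being weakly compact in its Hilbert space. With $T$ the range of $\pi_m$,

$$\|X_N-h\|_\infty\le\|X_N\|_m+\max_T|X_N-h|+\|h\|_m .$$

Lemma 2.2.2 now gives Theorem 2.2.1(i). □

The proofs of the two lemmas use Section 3, which is independent of the present subsection. Call an array *admissible* if its $n$-th row is a weighted sequence as in Section 2.1 with $v\le2$ and $\delta=C'\delta_{n-K}$, for fixed $C'>0$ and $K\ge0$. Then, for every $\varepsilon>0$,

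$$\delta\sqrt L\,(1+G(L/2))\to0,\qquad\sum_n\frac{\alpha^*(\varepsilon\sqrt L/\delta)}{L}<\infty,\qquad\sum_n\alpha(\lceil\varepsilon\sqrt L/\delta\rceil)<\infty. \tag{2.2.3}$$

The last statement follows from the second because $\varepsilon\sqrt L/\delta\ge L$ eventually.

**Lemma 2.2.3.** There are $\kappa_0,C_0$, depending only on $a$, with the following property. Take an admissible array and $w=w_0/\sqrt L$, with $w_0>0$ fixed. Suppose that, for large $n$, each $J$ with $v(J)\le\kappa_0/L$ contains a large interval with probability at most $1/10$. Then

$$\sum_nP(\nu\ge C_0L)<\infty .$$

If $\mathcal I$ consists of all intervals, then also $\sum_nP(S^*>3C_0w_0\sqrt L)<\infty$.

*Proof.* Apply Lemma 3.2.4(a) with $\kappa=4/\omega$, $x=L/(2\kappa)$ and $\eta=x/8$, so that $\kappa_0=48\kappa$. By (2.2.3), $P(\nu\ge L)\le n^{-1/(8\kappa)}$ for large $n$.

Next apply Lemma 3.2.4(b) $R$ times with $h=w_0\sqrt L$, where $2^R\ge16\kappa$. Since $h/w=L$, we obtain

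$$P(\nu\ge C_0L)\le n^{-2}+2^{R+1}(w_0^2L)^{-1}\alpha^*(w_0\sqrt L/\delta).$$

This is summable. The last assertion follows from (2.1.4). □

*Proof of Lemma 2.2.2.* Take the weights $c_i2^{-n/2}$, $i\in D_n$, and the seminorm $\|\cdot\|_m$. On an interval with $v(J)\le\kappa_0/L$, multiply these weights by $\sqrt{L/\kappa_0}$. Their maximum still tends to zero, so Lemma 3.2.3 verifies the hypothesis of Lemma 2.2.3 with $w_0=C2^{-m}$.

By the Borel–Cantelli lemma, for all large $n$ every subinterval of $D_n$ contributes at most $C2^{-m}2^{n/2}\sqrt L$ to $\|V_N\|_m$. Sum over the blocks, noting that $\log\log\sigma_N^2\sim L$ on $D_n$. □

The exact constant in Lemma 2.2.1 comes from the next estimate. Its hierarchy of gaps is modeled on the Cantor-type blocking of Merlevède, Peligrad and Rio (2009).

**Lemma 2.2.4.** For a real admissible array let $s_n^2=\mathrm{Var}\,S$, and let $y>0$.

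(a) If $y^2>2\limsup s_n^2$, then $\sum_nP(S>y\sqrt L)<\infty$.

(b) If $y^2<2\liminf s_n^2$, then $P(S>y\sqrt L)\ge n^{-\gamma}-e_n$, where $\gamma<1$ and $\sum|e_n|<\infty$.

*Proof.* Fix $\Lambda\ge1$, then $w_0\le1/(10\Lambda)$, then a large $\theta$, and put $w=w_0/\sqrt L$. Constants in $O(w_0)$ may depend on $\Lambda$ but not on $\theta$.

*Step 1: cells and gaps.* Let $M\in[\theta L,2\theta L)$ be a power of two. Since $\delta^2M\to0$, the row can be cut into $M$ consecutive cells $J_b$, possibly empty, with $v(J_b)\le3/M$. Let $j^*$ be the largest integer with $5\cdot2^{j^*}\le L/2$. Form groups of $2^{j^*}$ consecutive cells. There are at most $40\theta$ groups.

After each boundary between groups, delete the next $q'=\lceil w_0\sqrt L/(40\theta\delta)\rceil$ indices. If $b$ is an odd multiple of $2^j$ with $j<j^*$, delete the next

$$q_j=q_*+Q(5\cdot2^j),\qquad q_*=\lceil(\delta\sqrt L)^{-1/2}\rceil,$$

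indices after cell $b$. Deletions may overlap. By (2.1.3) and (2.2.3), the deleted $|c_i|$ have sum at most

$$w_0\sqrt L+40\theta\delta+\delta M(q_*+1+5G(L/2))\le2w_0\sqrt L$$

for large $n$. The sum of their squares therefore tends to zero.

Let $W_b$ be the sum over what remains of cell $b$, which is an interval. Different remainders are at distance at least $\min(q_*,q')\to\infty$. Since $\alpha$ is summable, Lemmas 5.1 and 5.2 give

$$\sum_b\mathrm{Var}\,W_b=s_n^2+o(1). \tag{2.2.4}$$

*Step 2: truncation.* Put $U_b=W_bI(|W_b|\le w)$, and let $\mathcal I$ consist of the subintervals of cells. By Lemma 3.2.1, an interval $J$ with $v(J)\le\kappa_0/L$ contains a large interval with probability at most

$$C\sum_b\big(v(J\cap J_b)/w^2\big)^{(1+a)/2}\le Cw_0^{-2}(\theta w_0^2)^{-(a-1)/2}.$$

The same lemma gives $EW_b^2I(|W_b|>w)\le Cv(J_b)(\theta w_0^2)^{-(a-1)/2}$. Choose $\theta$ so that these bounds are at most $1/10$ and $w_0^2v(J_b)$, respectively.

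By (2.1.4), $\sum|W_b-U_b|\le3w\nu$. Hence Lemma 2.2.3 shows that $|S-\sum U_b|\le Cw_0\sqrt L$ outside events with summable probabilities.

*Step 3: Laplace transforms.* Let $|\lambda|\le\Lambda\sqrt L$. Then $|\lambda U_b|\le\Lambda w_0$ and $\sum|\lambda EU_b|\le2\Lambda w_0L$. Taylor's formula and (2.2.4) give

$$\sum_b\log Ee^{\lambda U_b}=\lambda^2s_n^2/2+O(w_0)L .$$

Bisect each group repeatedly. Two halves of $2^j$ cells each are separated by $q_j$ indices, and the exponential of $\lambda$ times either half-sum lies in $[e^{-2^j},e^{2^j}]$. By Lemma 5.1, factoring the expectation at this bisection produces a relative error of at most

$$\alpha(q_j)e^{4\cdot2^j}\le\alpha(q_j)^{1/5}\le\alpha(q_*)^{1/5}\to0 .$$

There are fewer than $M$ bisections. If $T$ is the sum of independent copies of the group sums of the $U_b$, it follows that

$$\log Ee^{u\sqrt L\,T}=L\,(u^2s_n^2/2+O(w_0)),\qquad|u|\le\Lambda . \tag{2.2.5}$$

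*Step 4: dependence between groups.* Each group sum is bounded by $2\theta w_0\sqrt L$. Round it to a multiple of $w_0\sqrt L/(40\theta)$. The vector of rounded sums takes a number of values bounded independently of $n$. Its law is therefore within a constant times $\alpha(q')$ of the product of its marginals, and this error is summable by (2.2.3). Together with Step 2 this gives

$$P(T>(y+Cw_0)\sqrt L)-e_n\le P(S>y\sqrt L)\le P(T>(y-Cw_0)\sqrt L)+e_n \tag{2.2.6}$$

with $e_n$ summable.

*Step 5: conclusion.* For (a), choose $\bar s^2>\limsup s_n^2$ with $y^2>2\bar s^2$. Markov's inequality with $u=y/\bar s^2$ bounds the last probability in (2.2.6) by $n^{-y^2/(2\bar s^2)+O(w_0)}$. This is summable for small $w_0$.

For (b), choose $\rho>0$ with $(y+2\rho)(y+4\rho)<2\liminf s_n^2$. Tilt the law of $T$ by $e^{u\sqrt LT}$, where $u=(y+2\rho)/s_n^2$, and take $\Lambda$ larger than $u+\rho/s_n^2$ for all large $n$. By (2.2.5), the tilted probability of $|T/\sqrt L-y-2\rho|\ge\rho$ is at most $2n^{-\rho^2/(2s_n^2)+O(w_0)}$. As $s_n^2\le C$, this tends to zero for small $w_0$. Undoing the tilt,

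$$P(T>(y+\rho)\sqrt L)\ge\tfrac12\,n^{-(y+2\rho)(y+4\rho)/(2s_n^2)-O(w_0)} .$$

With (2.2.6) this proves (b). □

*Proof of Lemma 2.2.1.* Fix a large integer $K$. For $0\le r\le K$ let $N(n,r)$ be the last index with $\sigma_N^2\le2^n(1+r/K)$. Lemmas 5.2 and 2.2.3 apply to the blocks $D_n$, normalized by $2^{n/2}$. They also apply to the intervals $(N(n,r),N(n,r+1)]$, normalized by $(2^n/K)^{1/2}$. Thus, almost surely for large $n$,

$$|S_{[1,N(n-K,0)]}|\le C2^{(n-K)/2}\sqrt L,\qquad S^*\big((N(n,r),N(n,r+1)]\big)\le C2^{n/2}\sqrt{L/K}, \tag{2.2.7}$$

with $C$ independent of $K$.

The sums over $(N(n-K,0),N(n,r)]$, divided by $2^{n/2}$, form an admissible array. Their standard deviations are eventually within $C2^{-K/2}$ of $s\sqrt{1+r/K}$. Lemma 2.2.4(a) and (2.2.7) show that the upper limit is at most $s+CK^{-1/2}$.

If $s=0$, apply this also to $-Z_i$. If $s>0$, take $r=0$, restrict $n$ to multiples of $K+1$, and let $E_n$ be the event that the normalized sum exceeds $(s-2C2^{-K/2})\sqrt{2L}$. By Lemma 2.2.4(b), $\sum P(E_n)=\infty$.

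Successive windows are separated by a block $D_m$, which has at least $1/(2\delta_m^2)$ indices for large $m$. The corresponding mixing coefficients $\alpha_n$ are summable by (2.2.3). Therefore

$$P\Big(\bigcap_{n\ge n_1}E_n^c\Big)\le\prod_{n\ge n_1}P(E_n^c)+\sum_{n\ge n_1}\alpha_n\to0\qquad(n_1\to\infty).$$

So $E_n$ occurs infinitely often. By (2.2.7) the upper limit is at least $s-C2^{-K/2}$. Let $K\to\infty$. □

## 3. AN EXPONENTIAL INEQUALITY FOR THE WEIGHTED EMPIRICAL PROCESS

### 3.1. Introduction

For independent observations, Marcus and Zinn (1984) proved a sub-Gaussian bound for $\|V_N\|_\infty$. For bounded real variables under geometric strong mixing, Merlevède, Peligrad and Rio (2009) proved the Bernstein-type bound

$$\exp\{-cy^2/(N+y\log N\log\log N)\}.$$

Inequalities from that paper underlie the recent empirical central limit theorem of Dedecker, Kroll, Merlevède and Wendler (2026). Under (2.1.2), tightness of the stationary unweighted process is due to Rio (2017, Chapter 7).

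The inequality below allows arbitrary weights and distributions. Its proof adapts the first passage argument of Hoffmann-Jørgensen (1974). We apply that argument to the Laplace transform of a passage time, with gaps that grow from one iteration to the next.

### 3.2. The inequality

**Theorem 3.2.1.** Assume (2.1.2). For all sequences in $R^d$ of rate $\alpha$, all weights and all $x\ge1$,

$$P\Big(\max_{M\le N}\|V_M\|_\infty>C\big[\sigma_N\sqrt x+\max_{i\le N}|c_i|\;x\,(1+G(Cx))\big]\Big)\le e^{-x}. \tag{3.2.1}$$

Sums of variables in $[0,1]$ are covered, by integration over $t$. Under geometric mixing $G(x)$ has order $\log x$, and for equal weights only $x\le N$ matters. Thus (3.2.1) removes the factor $\log\log N$ from the bound quoted above. Lemma 4.2.1 gives deviations of size $N/2$ with probability at least $\exp(-CN/\log N)$, so the factor $\log N$ cannot be removed.

We need four lemmas and one construction. For $h\ge\delta$, cut the indices from left to right into *packets*, closing a packet as soon as $\sum|c_i|\ge h$ on it. Every packet has $\sum|c_i|\le2h$, so its sum of squares satisfies $v_b\le2h\delta$. A closed packet with $q_b$ indices has $q_b\ge h/\delta$ and $q_bv_b\ge h^2$. Hence

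$$\alpha(q_b)\le v_b\,h^{-2}\alpha^*(h/\delta). \tag{3.2.2}$$

Suppose $S^*>2y+4h$, and let $b$ be the first packet for which the packets up to $b$ have $S^*>y$. Then the packets from $b+2$ onward also have $S^*>y$. We call this the *splitting property*.

Note also that (2.1.2) implies

$$\alpha^*(y)\le Ay^{1-a},\qquad\alpha^*(y)\le A^{1/a}\alpha(q)^\omega\quad(1\le q\le y). \tag{3.2.3}$$

**Lemma 3.2.1.** For real $Z_i$ and all $y>0$, $P(S^*>y)\le C(\sqrt v/y)^{1+a}$.

*Proof.* Take $\delta=\sqrt v\le h$. Summing over the first passage packet gives

$$P(S^*>6h)\le P(S^*>h)^2+vh^{-2}\alpha^*(h/\sqrt v).$$

By Lemma 5.2 the first term is at most $Cv^2/h^4$. Now use (3.2.3). □

**Lemma 3.2.2.** Let the $Z_i$ take values in $[-1,1]^p$, and let $S_j^*$ refer to coordinate $j$. Suppose $h\ge\delta$ and

$$\max_jP(S_j^*>h)+10vh^{-2}\alpha^*(h/\delta)\le\rho .$$

If $R$ is a positive integer with $p\rho^{R/2}<1$, then $P(\max_jS_j^*>5\cdot2^Rh)\le R\rho^{1/2}$.

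*Proof.* Put $y_s=(5\cdot2^s-4)h$, so that $y_{s+1}=2y_s+4h$. Let $N_s$ count the coordinates with $S_j^*>y_s$. Fix $s$ and $K>0$. Let $A_b$ be the set of coordinates exceeding $y_s$ within the packets up to $b$, and $A_b'$ the corresponding set for the packets from $b+2$ onward.

Put $F_b=A_b\setminus A_{b-1}$ if $|A_b|\le K$, and $F_b'=A_b'$ if $|A_b'|\le K$. Otherwise let the respective set be empty. Always $\sum|F_b|\le K$. On $\{N_s\le K\}$ the splitting property gives $N_{s+1}\le\sum_b|F_b\cap F_b'|$.

The indicator vectors of $F_b$ and $F_b'$ have Euclidean norm at most $\sqrt K$. By Lemma 5.1,

$$E|F_b\cap F_b'|\le E|F_b|\,\max_jP(S_j^*>h)+10K\alpha(q_{b+1}).$$

Using (3.2.2), we get $EN_{s+1}I(N_s\le K)\le\rho K$. With $K_s=p\rho^{s/2}$, Markov's inequality gives

$$P(N_s\le K_s,\ N_{s+1}>K_{s+1})\le\rho^{1/2}.$$

Since $N_0\le K_0$ and $K_R<1$, the lemma follows. □

**Lemma 3.2.3.** Let $Z_i(t)=I(Y_i\le t)-P(Y_i\le t)$.

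(a) Suppose $Y_i\in[0,1]^d$, $v\le1$, and the marginals of $\mu=\sum c_i^2\,\mathrm{Law}(Y_i)$ are bounded above by Lebesgue measure. For all large $m$, if $\delta\le2^{-(k-1)m}$, then

$$P\big(\max_I\|S_I\|_m>C2^{-m}\big)\le C2^{-m}.$$

(b) For arbitrary weights and distributions, $P(\max_I\|S_I\|_\infty>C_1\sqrt v)\le1/10$, with a constant $C_1\ge1$.

*Proof.* (a) Treating the two signs separately, assume $c_i\ge0$. Give $i$ the level $l$ if $2^{-(k-1)(l+1)}<c_i\le2^{-(k-1)l}$. Superscripts will restrict a sum to certain levels. We have

$$S_I(t)-S_I(\pi_mt)=\sum_{l>m}[S_I^{\ge l}(\pi_lt)-S_I^{\ge l}(\pi_{l-1}t)]+\sum_{l\ge m}[S_I^{=l}(t)-S_I^{=l}(\pi_lt)].$$

Let $\Delta=[0,\pi_lt+2^{-kl}\mathbf 1]\setminus[0,\pi_lt]$. The $l$-th term of the second sum is bounded in absolute value by

$$\Big|\sum_{i\in I,\ \text{level } l}c_i[I(Y_i\in\Delta)-P(Y_i\in\Delta)]\Big|+2\cdot2^{(k-1)(l+1)}\mu(\Delta),$$

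and the last term is at most $C2^{-l}$.

At level $l$ it remains to control two families of at most $C2^{kdl}$ centered sums of indicators. Each set involved has $\mu$-measure at most $C2^{-kl}$, and each weight is at most $2^{-(k-1)l}$. Take $h=2^{-l}$. By Lemma 5.2, (3.2.3) and the choice of $k$, Lemma 3.2.2 applies with $\rho=C4^{-l}$ and $R=kd+2$ for large $l$. So all these sums are at most $C2^{-l}$, except with probability $C2^{-l}$. Sum over $l\ge m$.

(b) Let $v=1$, and let $F_j$ be the $j$-th marginal distribution function of $\mu$. With independent uniform $U_{ij}$, replace the coordinate $Y_{ij}$ by

$$F_j(Y_{ij}-)+U_{ij}[F_j(Y_{ij})-F_j(Y_{ij}-)].$$

This preserves the rate, makes the marginals of $\mu$ uniform, and does not decrease the supremum.

Fix a large $m$. The weights exceeding $2^{-(k-1)m}$ in absolute value contribute at most $2^{(k-1)m}$. For the others use (a), together with Lemma 5.2 at the finitely many grid points. □

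**Lemma 3.2.4.** Let $v\le2$, $\delta\le w$ and $\kappa=4/\omega$.

(a) Suppose $\eta w^2\ge\beta>0$, and each $J$ with $v(J)\le3/\eta$ contains a large interval with probability at most $1/10$. Then, for $x\ge1$,

$$P\big(\nu\ge x[7+C_\beta(\delta/w)(1+G(\kappa x))]\big)\le e^{2\eta-x/2}.$$

(b) For $h\ge\delta$ and $m\ge1$,

$$P(\nu\ge2m+2+4h/w)\le P(\nu\ge m)^2+2h^{-2}\alpha^*(h/\delta).$$

*Proof.* Let $\tau(t,m)$ be the first $t'$ with $\nu([t,t'])\ge m$. For $\eta\ge0$ put

$$f(m)=\max_tE\exp\{-\eta\,v([t,\tau(t,m)])\},$$

where the exponential is read as $0$ if there is no such $t'$.

Form packets starting from $t$. Suppose $\tau=\tau(t,m)$ lies in packet $b$, and let $t_b$ begin packet $b+2$. Consider any family of disjoint large intervals to the right of $t-1$. Fewer than $m$ lie in $[t,\tau)$, at most $4h/w$ lie in $[\tau,t_b)$, and at most two cross the ends of $[\tau,t_b)$. Hence, for $m'=2m+2+4h/w$,

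$$v([t,\tau(t,m')])\ge v([t,\tau])+v([t_b,\tau(t_b,m)])$$

whenever $\tau(t,m')$ exists.

The variable $I(\tau\in\text{packet }b)\,e^{-\eta v([t,\tau])}$ depends on the packets up to $b$ and is at most $e^{-\eta(v_1+\dots+v_{b-1})}$. Lemma 5.1 and (3.2.2) therefore give

$$f(m')\le f(m)^2+h^{-2}\alpha^*(h/\delta)\sum_bv_{b+1}e^{-\eta(v_1+\dots+v_{b-1})}. \tag{3.2.4}$$

Taking $\eta=0$ proves (b).

For (a), since $v_b\le2h^2$, the sum in (3.2.4) is at most

$$\int_0^\infty\min(1,e^{-\eta(s-4h^2)})\,ds=4h^2+1/\eta .$$

For $h\ge w$ we obtain $f(m')\le f(m)^2+(4+1/\beta)\alpha^*(h/\delta)$.

Choose $q_0$ with $(4+1/\beta)A^{1/a}\alpha(q_0)^{\omega/2}\le1/4$, and define

$$h_j=w+\delta(q_0+Q(\kappa2^j)),\qquad m_0=1,\qquad m_{j+1}=2m_j+2+4h_j/w .$$

By (3.2.3), $f(m_{j+1})\le f(m_j)^2+\frac14e^{-2^{j+1}}$. The hypothesis gives $f(1)\le\frac1{10}+e^{-3}\le\frac1{2e}$. By induction, $f(m_j)\le\frac12e^{-2^j}$.

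Finally, (2.1.3) gives

$$m_j\le2^j\big[7+(\delta/w)(4q_0+4+4\kappa G(\kappa2^j))\big].$$

Since $P(\nu\ge m_j)\le e^{2\eta}f(m_j)$, it remains to choose $j$ with $x/2<2^j\le x$. □

*Proof of Theorem 3.2.1.* Normalize so that $v=1$, and put $\delta=\max|c_i|$, $\eta=x$ and $w=\max(\delta,C_1\sqrt{3/x})$. Let $\mathcal I$ contain all intervals. Lemma 3.2.3(b) verifies the hypothesis of Lemma 3.2.4(a) with $\beta=1$. Apply that lemma with $6x$ in place of $x$, and use (2.1.4). □

## 4. NECESSITY OF THE CONDITIONS

### 4.1. Introduction

The law fails when long runs of exceptional observations occur too often. The simplest run consists of $q$ equal indicators which are switched on with probability $\alpha(q)$. Such runs account for (2.2.1).

Condition (2.2.2) comes from runs which can be much more probable than $\alpha$ evaluated at their length. We build them by repeated signed perturbations of a law. Each perturbation vanishes when any one block of coordinates is integrated out, as in the familiar parity examples of limited independence. It is therefore invisible across every sufficiently long gap.

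### 4.2. Sequences with long runs

**Lemma 4.2.1.** Assume (2.1.2) and $G(\infty)=\infty$. For each large $x$ there is a $\{0,1\}$-valued vector $(\xi_i)$ of rate $\alpha$ and length $\ell(x)=\lfloor xG(x)/32\rfloor$ such that

$$P(\xi_i=1\text{ for all }i)\ge e^{-160x},$$

while $\max_iP(\xi_i=1)\to0$ as $x\to\infty$.

*Proof. Step 1: two operations.* We construct laws $P$ on $\{0,1\}^\ell$, where $\ell$ is a power of two. Let $R$ denote the point mass at a string of ones. We start from a length $\ell_0$ and the law which gives all ones with probability $e^{-\gamma\ell_0}$ and all zeros otherwise.

*Doubling* replaces $P$ by $P\otimes P$. Denote by $P_u$ the law of length $u$ which is doubled in the course of the construction.

We maintain numbers $\gamma>0$ and $z\ge0$, initially $z=0$, with two properties. First, $P\ge e^{-\gamma\ell}R$ as measures. Second, for each power of two $u$ with $\ell_0\le u<\ell$, and each choice of $m$ of the $\ell/u$ consecutive blocks of length $u$,

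$$P\ge e^{-\gamma(\ell-mu)-mz}\,\Pi . \tag{4.2.1}$$

Here $\Pi$ is the product measure with factor $P_u$ on the chosen blocks and $R$ on the others. Doubling preserves both properties with the same $\gamma$ and $z$.

*Perturbation* uses a block length $u$, with $J=\ell/u\ge2$ blocks, and a number $\Delta\ge0$ such that

$$J\,e^{\Delta+z-\gamma u}\le1/3. \tag{4.2.2}$$

Put $\gamma'=\gamma-\Delta/\ell$ and

$$P'=P+e^{-\gamma'\ell}(R-P_u)^{\otimes J}.$$

The added measure has total mass zero. Expand the tensor power. By (4.2.1), the terms containing at least one factor $P_u$, taken without their signs, sum to at most

$$\sum_{m\ge1}\binom Jm e^{\Delta-m(\gamma u-z)}P\le\tfrac12P .$$

Thus $P'\ge\frac12P+e^{-\gamma'\ell}R$. In particular $P'$ is a probability measure. It has both properties with $\gamma'$ and $z'=z+\Delta+\log2$. One-coordinate marginals are unchanged.

*Step 2: the effect on mixing.* Consider the joint law of a past and a future at lag $q$. Take its total variation distance from the set of product probability measures, and let $\rho_q(P)$ be the maximum over all positions of the cut. The strong mixing coefficient at lag $q$ is at most $3\rho_q(P)$.

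Doubling does not increase $\rho_q$, because at most one copy meets both the past and the future. A perturbation increases it by at most $2^Je^{-\gamma'\ell}$. If $q\ge2u$, it leaves $\rho_q$ unchanged: the gap then contains a whole block, and $R-P_u$ has mass zero. Initially $\rho_q\le e^{-\gamma\ell_0}$, and $\rho_q=0$ for $q\ge\ell_0$.

*Step 3: choice of scales.* Let $i_*\to\infty$ with $x$ so slowly that the terms with $q<2^{i_*}$ make up at most half of $G(x)$. For large $x$ we have $i_*\ge6$, and $g(2^i)\ge i/2$ for $i\ge i_*$ by (2.1.2).

The numbers $2^i/g(2^i)$ with $i\ge i_*$ and $g(2^i)\le x$ have sum at least $G(x)/2$. Keep a residue class of $i$ modulo $4$ whose sum $T'$ is at least $G(x)/8$. Discard each term smaller than $T'/(4i^2)$. This loses less than $T'/2$. List the remaining indices as $i_1<\dots<i_S$, and put

$$g_s=g(2^{i_s}),\qquad r_s=2^{i_s}/g_s,\qquad T_s=r_1+\dots+r_s,\qquad\gamma_s=160/T_s .$$

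Then $T_S\ge G(x)/16$. Let $s_0$ be the last $s$ with $r_s>T_s/8$.

Start with $\ell_0=2^{i_{s_0}}$ and $\gamma=\gamma_{s_0}$, so that $20g_{s_0}<\gamma\ell_0\le160g_{s_0}$. For $s>s_0$, let $\ell_s$ be the power of two in $(g_sT_s/8,\,g_sT_s/4]$. These lengths are nondecreasing, and $\ell_s>2^{i_s}$ because $r_s\le T_s/8$. At stage $s$, double until the length is $\ell_s$. Then perturb with $u_s=2^{i_s-1}$, changing $\gamma_{s-1}$ to $\gamma_s$.

*Step 4: verification of (4.2.2).* Put $w_s=\gamma_{s-1}u_s$. We have

$$\Delta_s=\gamma_{s-1}\ell_sr_s/T_s\le w_s/2,\qquad J_s=\ell_s/u_s\le T_s/(2r_s)\le2i_s^2 .$$

Since $T_s\le\frac87T_{s-1}$ and $i_{s+1}\ge i_s+4$, we have $w_{s+1}\ge14w_s$. With $t=i_s-i_{s_0}\ge4(s-s_0)$, the same facts give

$$w_s\ge10\cdot2^{t/2}g_{s_0}\ge5t\,i_{s_0}\ge\tfrac52i_s .$$

Before stage $s$, therefore, $z\le\sum_{s_0<s'<s}w_{s'}\le w_s/13$. The left side of (4.2.2) is at most $2i_s^2e^{-i_s}\le1/3$, as required.

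*Step 5: conclusion.* For $s>s_0$ we have $20g_s<\gamma_s\ell_s\le40g_s$ and $\gamma_s\ell_s\ge\frac78J_sw_s\ge2J_s$. Hence stage $s$ adds at most $e^{-10g_s}$ to $\rho_q$, and only for $q<2^{i_s}$. The same holds for the initial law. Thus

$$3\rho_q\le3\sum_{s:\,2^{i_s}>q}\alpha(2^{i_s})e^{-4i_s}\le\alpha(q).$$

Each coordinate equals one with probability at most $e^{-20g_{s_0}}$, which tends to zero.

The final law has $\gamma=160/T_S$ and $\gamma\ell\le160x$. Concatenate $\lfloor160x/(\gamma\ell)\rfloor$ independent copies. The string of ones then has probability at least $e^{-160x}$, and the length is at least $xT_S/2\ge xG(x)/32$. Discard any surplus coordinates. □

**Lemma 4.2.2.** Assume (2.1.2) and let $\delta_n$ be an envelope. For each large $n$ suppose we are given $u_n\in(0,\delta_n]$ and finitely many, possibly no, $\{0,1\}$-valued vectors of rate $\alpha$. Assume that:

1. their total length is at most $u_n^{-2}$, and each has length at least $\varepsilon_n\sqrt L/u_n$;
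2. each coordinate equals one with probability at most $p_n$, where $p_n\to0$;
3. the probabilities of consisting entirely of ones, summed over all vectors and all $n$, diverge.

Then there is a regular pair of rate $\alpha$ which obeys the envelope, has $d=1$ and $\Gamma(s,t)=s\wedge t-st$, and has the following property. Almost surely, for infinitely many $n$, $|X_N(p_n)|\ge\varepsilon_n/5$ for some $N$ with $2^n\le\sigma_N^2\le2^{n+1}$.

*Proof.* Make all the vectors independent. Place those belonging to $n$ consecutively in $D_n$, with weights $u_n2^{n/2}$. Fill out $D_n$ with zero coordinates and small weights so that $\sum_{D_n}c_i^2=2^n$. Call the resulting sequence $(\xi_i)$, and put $p_i'=P(\xi_i=1)$.

Using independent randomization, let $Y_i$ be uniform on $[0,p_i']$ if $\xi_i=1$, and uniform on $(p_i',1]$ otherwise. Then $Y_i$ is Uniform $[0,1]$, and the sequence has rate $\alpha$ by Lemma 5.3. For $i\ne j$,

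$$|\mathrm{Cov}(I(Y_i\le s),I(Y_j\le t))|\le|\mathrm{Cov}(\xi_i,\xi_j)|\le\min(\alpha(|i-j|),p_i',p_j').$$

As $p_i'\to0$ and $\alpha$ is summable, these terms contribute $o(\sigma_N^2)$. This identifies $\Gamma$.

By the Borel–Cantelli lemma, infinitely many vectors consist entirely of ones. Across such a vector in $D_n$, $V_N(p_n)$ increases by at least $(1-p_n)\varepsilon_n2^{n/2}\sqrt L$. The normalizer there is at most $(2+o(1))2^{n/2}\sqrt L$, so the assertion holds at one of the two ends. □

*Proof of Theorem 2.2.1(ii).* For this $\Gamma$, every $h\in B$ satisfies $|h(p)|\le\sqrt p$. It therefore suffices to apply Lemma 4.2.2 with $\varepsilon_n$ a positive constant.

Suppose first that the series (2.2.1) diverges for some $\varepsilon$, which we may take at most $1$. Choose $q\ge\varepsilon\sqrt L/\delta_n$ attaining the supremum in $\alpha^*$. Then $q\ge L$ for large $n$. Take $u_n=\varepsilon\sqrt L/q$ and $\lfloor q/L\rfloor$ vectors of length $q$. Let each be all ones with probability $\alpha(q)$ and all zeros otherwise. The hypotheses of Lemma 4.2.2 hold.

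Now suppose (2.2.1) holds and (2.2.2) fails. Then $G(\infty)=\infty$. The terms in (2.2.1) are nonincreasing, hence $o(1/n)$. Therefore $\alpha(\lceil\varepsilon\sqrt L/\delta_n\rceil)<1/n$ eventually, for each $\varepsilon>0$. This says that $Q(L)=o(\sqrt L/\delta_n)$. With $x=L/320$,

$$G(L)-G(x)\le Q(L)/x=o\big(1/(\delta_n\sqrt L)\big).$$

So there is an $\varepsilon\in(0,1]$ such that $\ell(x)\ge\varepsilon\sqrt L/\delta_n$ for infinitely many $n$. Select such $n$ so that the ranges $(n/2,n]$ are disjoint.

For every $m\in(n/2,n]$ use one copy of the vector of Lemma 4.2.1, with

$$u_m=\varepsilon\sqrt L/\ell(x)\le\delta_n\le\delta_m .$$

Then $\ell(x)u_m^2\le L/\ell(x)\to0$. Each copy consists of ones with probability at least $n^{-1/2}$, so these probabilities have a divergent sum. Lemma 4.2.2 applies again. □

*Proof of Theorem 2.2.2.* Assume (a). Then $G$ is bounded and, by monotonicity, $g(q)/q\to\infty$. Hence (2.1.2) holds, and (2.2.1) and (2.2.2) hold for every envelope. Theorem 2.2.1 gives (b).

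The weights exceeding $\sigma_N/\sqrt x$ in absolute value have absolute sum at most $\sigma_N\sqrt x$. Applying Theorem 3.2.1 to the remaining weights gives (d). Next, (d) implies (c): take $x=2\log n$ at the last $N$ with $\sigma_N^2\le2^{n+1}$, and use the Borel–Cantelli lemma.

Suppose (a) fails. Replace $\alpha(q)$ by the smaller rate $\min(\alpha(q),q^{-2})$. The series still diverges. Indeed, either only finitely many terms change, or infinitely many partial sums are at least $q/(2\log q)$.

For each large $n$ use the vector of Lemma 4.2.1 with $x=L/320$, and put

$$\varepsilon_n=G(x)^{1/4},\qquad u_n=\varepsilon_n\sqrt L/\ell(x),\qquad\delta_n=\sup_{m\ge n}u_m .$$

Then $u_n\sqrt L\to0$ and $\ell(x)u_n^2\to0$, while $\varepsilon_n\to\infty$. Lemma 4.2.2 gives a regular pair satisfying (2.1.1) with $\limsup\|X_N\|_\infty=\infty$ almost surely. Thus (b) and (c) fail, and so does (d). □

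## 5. APPENDIX

For $\sigma$-fields $\mathcal A,\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over $E\in\mathcal A$ and $F\in\mathcal B$.

**Lemma 5.1.** Let $U$ and $U'$ be measurable with respect to $\mathcal A$ and $\mathcal B$, respectively. If $0\le U\le M$ and $0\le U'\le M'$, then

$$|\mathrm{Cov}(U,U')|\le\alpha(\mathcal A,\mathcal B)MM'.$$

If $U,U'$ take values in a separable Hilbert space and have norms at most $M,M'$, then

$$|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le10\,\alpha(\mathcal A,\mathcal B)MM'.$$

*Proof.* The first bound follows by integrating over level sets. The second is Lemma 2.2 of Dehling and Philipp (1982). □

**Lemma 5.2.** Under (2.1.2), centered real variables of rate $\alpha$ with $|Z_i|\le1$ satisfy

$$E(S^*)^2\le C\sum c_i^2(E|Z_i|)^\omega .$$

*Proof.* Put $\alpha(0)=1/2$, and let $Q_i$ be the upper quantile function of $|c_iZ_i|$. Theorem 3.1 of Rio (2017) bounds the second moment of the maximal partial sum by an absolute constant times

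$$\sum_i\sum_{q\ge0}\int_0^{2\alpha(q)}Q_i^2(u)\,du .$$

The inner sum is at most $c_i^2\sum_q\min(2\alpha(q),E|Z_i|)\le Cc_i^2(E|Z_i|)^\omega$. □

**Lemma 5.3** (Bradley (2007), Theorem 6.2). If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$ are independent, then

$$\alpha\Big(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j\Big)\le\sum_j\alpha(\mathcal A_j,\mathcal B_j).$$

In particular, a rate is preserved by concatenating independent vectors of that rate, and by adjoining an independent i.i.d. sequence.
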